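# Non-asymptotic estimates for the Bell function with uniformly small relative error, with application to Ahle's conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give explicit bilateral estimates for the Bell function $B(p,\beta)$, the $p$-th moment of the Poisson law with mean $\beta$. They hold for all real $p\ge1$ and $\beta>0$, and their relative error is $O(1/(p+\beta))$. We also decide Ahle's conjecture comparing Poisson moments with Bell numbers: two of its three inequalities are true, and the remaining one is false.

## 1. Definitions. Known estimates. Aim of the paper.

**Definition 1.1.** Let $\tau$ have the Poisson law with mean $\beta>0$. The *Bell function* is

$$B(p,\beta)=\mathbf E\,\tau^p=e^{-\beta}\sum_{k\ge1}t_k,\qquad t_k=\frac{k^p\beta^k}{k!},\qquad p>0.$$

The values $B(p)=B(p,1)$ are the *Bell numbers* of real order.

This function solves an extremal problem. By Schechtman [12], for $p\ge2$ and $a,b>0$,

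$$\sup\mathbf E\Big(\sum_j\eta_j\Big)^p=(b/a)^{p/(p-1)}\,B\big(p,(a^p/b)^{1/(p-1)}\big).\tag{1.1}$$

The supremum is over finite families of independent $\eta_j\ge0$ with $\sum\mathbf E\eta_j=a$ and $\sum\mathbf E\eta_j^p=b$. Every value of $\beta$ occurs here, so estimates uniform in $\beta$ are needed.

Let $W$ be the Lambert function. Put $x=p/\beta$, $w=W(x)$, $m=p/w=\beta e^w$, and

$$\phi(x)=w+\frac1w-1-\frac1x,\qquad \Lambda=\frac{m^pe^{m-p-\beta}}{\sqrt{1+w}}=\frac{\beta^pe^{p\phi(x)}}{\sqrt{1+w}},\qquad N(x,\beta)=\frac{B^{1/p}(p,\beta)}{\beta}.$$

Following Berend and Tassa [4], Ostrovsky and Sirota [11] estimated the root $B^{1/p}(p,\beta)$. For $p\ge2\beta$ they compared it with $p/(e\ln x)$, with relative error of order $\ln\ln x/\ln x$ and constants depending on $\beta$. For $1\le p\le2\beta$ they placed it between $K_-\beta$ and $K_+\beta$. They asked for the exact constants $K_\pm$ and for a Lambert-type formula in two variables. For $B$ itself, their upper and lower bounds differ by an unbounded factor.

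The closest other results are these.

- Ahle [1] proved $N(x,\beta)\le e^{\phi(x)}$, that is, $B\le\Lambda\sqrt{1+w}$, for all $p,\beta>0$.
- Grunwald and Serafin [8] treated $\beta=1$ and integer $p\ge2$. They proved $1-\frac{\ln p}{5p}\le B/\Lambda\le1$, and a second-order formula with an explicit remainder of order $(\ln p/p)^2$.
- Asymptotic formulas for integer $p\to\infty$ are due to Elbert [7], Dominici [6] and Khorunzhiy [9], extending the classical case $\beta=1$ in [5]. The method of [9] allows $\beta\to0$ provided $\beta\gg p\exp(-p^{1/7})$.

Ahle [1, Conjecture 1] also conjectured that, for every $x>0$,

$$N(x,\beta)\ge B^{1/x}(x)\quad(\beta\ge1),\qquad N(x,\beta)\le B^{1/x}(x)\quad(0<\beta\le1),\tag{1.2}$$

$$N(x,\beta)\le B^{1/(x+1)}(x+1)\quad(\beta\ge1).\tag{1.3}$$

He proved the first inequality for integer $\beta$.

**We shall determine $B(p,\beta)$ itself, for all $p\ge1$ and $\beta>0$, up to an explicit factor which tends to one as $p+\beta\to\infty$.**

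This is Proposition 3.1. Section 4 extends it to any order of accuracy, with unspecified constants, and derives the Lambert formula. Sections 5 and 6 prove (1.2) and disprove (1.3).

**Definition 1.2.** For $p\ge1$, let $n$ be the least positive integer with $t_{n+2}\le t_n$, that is, with

$$\beta^2(1+2/n)^p\le(n+1)(n+2).$$

Write $u_k=\ln(1+1/k)$ and set

$$q=p+n+1,\qquad\lambda=\ln\frac{n+1}\beta+(n+1)u_n,\qquad C_n=\frac{(1+1/n)^{n(n+2)}}{n\cdot n!}.$$

Our approximation is a single value of the polylogarithm:

$$A(p,\beta)=e^{-\beta}C_n\,\mathrm{Li}_{-q}(e^{-\lambda})=e^{-\beta}\sum_{k\ge1}g_k,\qquad g_k=C_nk^qe^{-\lambda k}.$$

The series converges by (2.3) below.

## 2. General approach. Comparison of the two series.

Throughout Sections 2–4 we assume $p\ge1$.

**A. The remainder.** For real $y>0$ put $t(y)=y^p\beta^y/\Gamma(y+1)$, $g(y)=C_ny^qe^{-\lambda y}$, and

$$\ell(y)=(y-n)u_n-\ln\frac yn,\qquad L(y)=\ln\frac{\Gamma(y+1)}{n!}-(y-n)\ln(n+1),\qquad R=L-(n+1)\ell.$$

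The functions $\ell$ and $L$ are convex and vanish at $n$ and $n+1$. Hence they are non-negative at the positive integers. Let

$$\delta_k=\ln(t_k/t_{k+1})=\ln(k/\beta)-(p-1)u_k.$$

This sequence is increasing and concave. Direct substitution gives

$$g(y)=t_n\,e^{-\delta_n(y-n)-q\ell(y)},\qquad t(y)=g(y)\,e^{-R(y)}.\tag{2.1}$$

We have $\ell''(y)=y^{-2}$ and $L''(y)=\psi'(1+y)$, where $\psi=\Gamma'/\Gamma$. The standard bounds $0\le\psi'(y)-\frac1y-\frac1{2y^2}\le\frac1{6y^3}$ give

$$y-\tfrac12\le y^2L''(y)\le y-\tfrac13,\qquad y\ge1.\tag{2.2}$$

**Lemma 2.1.** *For every integer $k\ge1$,*

$$\ell(k)\Big(\frac n3\ln\frac kn-\frac32\Big)\le R(k)\le\ell(k)\,\frac{k-n-3}3.$$

**Proof.** We may assume $k\ne n,n+1$. Let $\omega$ be the triangular probability density with knots $n,n+1,k$. Its mean is $(2n+1+k)/3$. A smooth function $F$ vanishing at $n$ and $n+1$ satisfies

$$F(k)=\tfrac12(k-n)(k-n-1)\int F''\omega.$$

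Thus (2.2) yields

$$\bar y-\frac12\le\frac{L(k)}{\ell(k)}\le\bar y-\frac13,\qquad\bar y=\frac{\int y^{-1}\omega}{\int y^{-2}\omega}.$$

The number $\bar y$ is the mean of $\omega$ after reweighting by the decreasing function $y^{-2}$. So $\bar y\le(2n+1+k)/3$, which gives the upper bound.

Now replace $\omega$ by the weight $|k-y|$ on the segment between $n$ and $k$. This can only decrease $\bar y$. Indeed, for $k>n+1$ the ratio $\omega(y)/(k-y)$ is non-decreasing. For $k<n$, the density $\omega$ is proportional to $y-k$ on $[k,n]$ and its remaining mass lies to the right. With $v=\ln(k/n)$ we obtain

$$\bar y\ge n\,\frac{e^v(v-1)+1}{e^v-1-v}\ge n\Big(1+\frac v3\Big).$$

The last step holds because $e^v(v-1)+1-(1+v/3)(e^v-1-v)$ vanishes at $0$ with its first two derivatives, and its third derivative is $2ve^v/3$. The lower bound follows. ∎

By the lemma, $R(n+2)\le0$, and $R(n-1)\le0$ when $n\ge2$. Therefore

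$$g_{n+2}\le t_{n+2}\le t_n=g_n,\qquad g_{n-1}\le t_{n-1}<t_{n+1}=g_{n+1}\quad(n\ge2).$$

The first chain gives $2\lambda\ge q\ln(1+2/n)\ge2q/(n+1)$. The second gives $2\lambda\le2q/(n-1)$. Hence

$$\lambda>1,\qquad n-1\le q/\lambda\le n+1.\tag{2.3}$$

Write $\mathbf E_t$ and $\mathbf E_g$ for expectations when $\mathbf P(Y=k)$, $k\ge1$, is proportional to $t_k$ and to $g_k$ respectively. By (2.1), $B/A=\mathbf E_ge^{-R(Y)}$ and $A/B=\mathbf E_te^{R(Y)}$. Jensen's inequality gives the Gibbs–Bogoliubov bounds

$$-\mathbf E_gR(Y)\le\ln(B/A)\le-\mathbf E_tR(Y).\tag{2.4}$$

**B. Two facts on log-concave sequences.** Put $U_t=p\ell+L=q\ell+R$ and $U_g=q\ell$. The first inequality below is a variant of the known comparison between entropy and min-entropy; see [10].

**Lemma 2.2.** *For $\mu=t$ and for $\mu=g$,*

$$\mathbf E_\mu U_\mu(Y)\le2,\qquad\mathbf E_\mu e^{U_\mu(Y)/4}\le2.$$

**Proof.** The numbers $d_k=\ln(\mu_k/\mu_{k+1})$ increase. We have $d_n+d_{n+1}\ge0$, and $d_{n-1}+d_n\le0$ if $n\ge2$. So $d_k\ge|d_n|$ for $k>n$, and $d_k\le-|d_n|$ for $k<n$.

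Split $\mu$ into the two non-increasing log-concave sequences $\nu_i=\mu_{n+1+i}$ and $\nu_i=\mu_{n-i}$, $i\ge0$. Since $U_\mu(k+1)-U_\mu(k)=d_k-d_n$, on each of them $U_\mu\le2\ln(\nu_0/\nu_i)$. It remains to sum the inequalities

$$\nu_i\ln\frac{\nu_0}{\nu_i}\le i\,\nu_i\ln\frac{\nu_{i-1}}{\nu_i}\le i(\nu_{i-1}-\nu_i)\quad(i\ge1),\qquad\sqrt{\nu_0\nu_i}\le\nu_{\lfloor i/2\rfloor}\quad(i\ge0).\qquad∎$$

**Lemma 2.3** (Whitt [13]). *Let $P,P'$ be positive probability sequences on $\{k_0,k_0+1,\dots\}$ with equal finite means, and let $P/P'$ be log-concave. Then $\sum FP\le\sum FP'$ for every non-negative convex $F$.*

**Proof.** If $P\ne P'$, the set $\{P>P'\}$ is an interval $[i,j]$ of integers. It is bounded because the means agree. Let $F_0$ be the affine function equal to $F$ at $i$ and $j+1$. Then $(P-P')(F-F_0)\le0$ everywhere, while $\sum(P-P')F_0=0$. ∎

## 3. Main result. The bilateral estimate in two variables.

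**Proposition 3.1.** *For all real $p\ge1$ and $\beta>0$,*

$$\boxed{\;e^{-2/q}\,A(p,\beta)\le B(p,\beta)\le e^{6/(q-2)}\,A(p,\beta).\;}\tag{3.1}$$

*Moreover, $q-2\ge\max(p,\ p+\beta-5/2)$.*

**Proof.** The last assertion holds because $n\ge1$ and $\beta^2\le(n+1)(n+2)<(n+3/2)^2$. We estimate the two sides of (2.4) by summation by parts, in the manner of the Stein–Chen method.

**A. The lower bound.** For $k\ge2$,

$$g_{k-1}-g_k\ge g_k\ln(g_{k-1}/g_k)=g_k(\lambda-qu_{k-1}).$$

So, for $F\ge0$ of polynomial growth with $F(1)=0$,

$$\mathbf E_g\big[F(Y)(\lambda-qu_{Y-1});\,Y\ge2\big]\le\mathbf E_g\big[F(Y+1)-F(Y)\big].\tag{3.2}$$

Take $F(k)=k-1$. Since $(k-1)u_{k-1}\le1$, we get $\lambda(\mathbf E_gY-1)\le q+1$. By (2.3), $\mathbf E_gY\le n+3$.

Next put $h_1=0$ and $h_k=1/u_{k-1}$ for $k\ge2$. The latter is the logarithmic mean of $k-1$ and $k$, so

$$k-\tfrac34\le\sqrt{k(k-1)}\le h_k\le k-\tfrac12,\qquad k\ge2.$$

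Apply (3.2) to $F(k)=h_k\ell(k)$, using $\ell(k+1)-\ell(k)=u_n-u_k$:

$$\mathbf E_g\Big[\ell(Y)\big(\lambda h_Y-q\mathbf 1_{Y\ge2}-(h_{Y+1}-h_Y)\big)\Big]\le u_n\mathbf E_gh_{Y+1}-1\le\frac{n+7/2}{n+1/4}-1=\frac{13}{4n+1}.$$

The coefficient of $\ell(Y)$ is at least $\lambda(Y-n-3)$. For $Y\ge2$ this follows from $h_Y\ge Y-3/4$, $q\le\lambda(n+1)$ and $h_{Y+1}-h_Y\le5/4\le5\lambda/4$. For $Y=1$ the coefficient is $-h_2\ge-3/2$. Lemma 2.1 and (2.3) now give

$$\mathbf E_gR(Y)\le\frac{13}{3\lambda(4n+1)}\le\frac{13(n+1)}{3(4n+1)\,q}<\frac2q.$$

**B. The upper bound.** Put $D=-\mathbf E_tR(Y)$. By Lemma 2.2,

$$q\,\mathbf E_t\ell(Y)\le2+D.\tag{3.3}$$

If $n=1$, Lemma 2.1 gives $D\le\frac32\mathbf E_t\ell(Y)$. Then $D\le3/(q-3/2)$, which suffices.

Let $n\ge2$. The formula for $\delta_k$ defines a concave function of $\ln k$, whose slope at $k=n$ is $\kappa=(p+n)/(n+1)$. Thus $\delta_k\le\delta_n+\kappa\ln(k/n)$. Also, since $\delta_{n-1}+\delta_n<0$,

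$$2\delta_n\le\delta_n-\delta_{n-1}\le\frac1{n-1}+\frac{p-1}{n^2-1}=\frac\kappa{n-1}\le\frac{2\kappa}n.$$

So $n\ln(k/n)\ge n\delta_k/\kappa-1$, and Lemma 2.1 yields

$$D\le\frac{11}6\,\mathbf E_t\ell(Y)-\frac n{3\kappa}\,\mathbf E_t[\ell(Y)\delta_Y].\tag{3.4}$$

We have $t_k\delta_k\ge t_k-t_{k+1}$. Multiplying by $\ell(k)\ge0$ and summing by parts, we find

$$-\mathbf E_t[\ell(Y)\delta_Y]\le H:=\mathbf E_t[u_{Y-1}-u_n;\,Y\ge2].$$

We claim that $n(n+1)H\le5$. For $n=2,3$ use $H\le\ln2-u_n$. The resulting bounds $6\ln\frac43$ and $12\ln\frac32$ are less than $5$.

For $n\ge4$ put $\rho=\mathbf E_tY$. Concavity gives $\delta_{n-j}+\delta_{n+j-1}\le\delta_{n-1}+\delta_n<0$ for $1\le j<n$. Summing, we get $t_{n-j}\le t_{n+j}$, and therefore $\rho\ge n$. Let

$$F(k)=\frac1k+\frac6{5k(k+1)}.$$

Then $u_{k-1}\le F(k)$ for $k\ge2$. Indeed, $k(k+1)(u_{k-1}-1/k)=(1+1/k)\sum_{i\ge2}k^{2-i}/i$ decreases from the value $6\ln2-3<6/5$. Also $F(1)>u_n$, so $H\le\mathbf E_tF(Y)-u_n$.

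Let $Z$ be Poisson with mean $\rho-1$. The ratio of the laws of $Y$ and $1+Z$ is $k^{p-1}$ times a geometric sequence, so it is log-concave. By Lemma 2.3,

$$H\le\mathbf EF(1+Z)-u_n\le\frac1{n-1}+\frac6{5(n-1)^2}-\frac1{n+1/2}.$$

Consequently

$$n(n+1)H\le\frac32\cdot\frac{n(n+1)}{(n-1)(n+1/2)}+\frac65\cdot\frac{n(n+1)}{(n-1)^2}.$$

The right side decreases in $n$ and equals $44/9$ at $n=4$. The claim is proved.

Finally, (3.3), (3.4) and $q\ge4$ give

$$qD\le\frac{11}6(2+D)+\frac{5q}{3(q-1)},\qquad\text{so}\qquad\Big(q-\frac{11}6\Big)D\le\frac{53}9<6.\qquad∎$$

**Remark 3.1.** For $p\ge2$, inserting (3.1) into (1.1) gives explicit upper and lower bounds for the extremal moment. Their ratio is at most $e^{8/p}$ for all $a,b>0$.

For $\beta\ge1$ the polylogarithm can be removed. The classical Lipschitz summation formula states that $A=A_0\Theta$, where

$$A_0=e^{-\beta}C_n\frac{\Gamma(q+1)}{\lambda^{q+1}},\qquad\Theta=\sum_{j\in\mathbb Z}\Big(1+\frac{2\pi ij}\lambda\Big)^{-q-1}.$$

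Apply Bernoulli's inequality to $(1+4\pi^2j^2/\lambda^2)^{(q+1)/4}$, noting that $q\ge3$. For $j\ne0$ this gives

$$\Big|1+\frac{2\pi ij}\lambda\Big|^{-q-1}\le\frac{\lambda^4}{\pi^4j^4(q+1)^2},\qquad\text{and hence}\qquad|\Theta-1|\le\frac{\lambda^4}{45(q+1)^2}.\tag{3.5}$$

If $\beta\ge1$, then $\lambda\le\ln(4q)$, because $(n+1)u_n\le\ln4$. As $\ln^4y\le(4/e)^4y$ for $y\ge1$, we get $|\Theta-1|\le0.42/q$. Thus $|\ln\Theta|\le1/q$, and we have proved the following.

**Corollary 3.1.** *For all $p\ge1$ and $\beta\ge1$,*

$$e^{-3/q}A_0\le B(p,\beta)\le e^{7/(q-2)}A_0.$$

## 4. Main result. Higher accuracy. The Lambert form.

Fix an integer $r\ge2$. Let $\Pi$ be the polynomial of degree less than $r$ which agrees with $\Phi=e^{-R}$ at $n,\dots,n+r-1$. It depends only on $n$ and $r$. Put

$$A_r=e^{-\beta}\sum_{k\ge1}g_k\Pi(k).$$

This is a linear combination of the values $\mathrm{Li}_{-q-i}(e^{-\lambda})$, $0\le i<r$, and $A_2=A$.

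**Proposition 4.1.** *There is a constant $K(r)$ such that, for all $p\ge1$ and $\beta>0$,*

$$|A_r/B-1|\le K(r)\,(n^{2/3}/q)^{r/2}\le K(r)\,q^{-r/6}.$$

**Proof.** Positive constants $c,C$ and implied constants depend only on $r$. Put $\xi_k=|k-n|\,n^{-2/3}$. We first show that

$$|t_k-g_k\Pi(k)|\le C\,(t_k+g_k)\,\xi_k^r.\tag{4.1}$$

Suppose $n^{2/3}\ge4r$, and let $I=\{y:|y-n|\le n^{2/3}/4\}$. On $I$ we have $R''=O(n^{-4/3})$ by (2.2). Since $R(n)=R(n+1)=0$, also $R'=O(n^{-2/3})$ and $R=O(1)$. For $i\ge3$ we have $R^{(i)}=O(n^{1-i})=O(n^{-2i/3})$. Hence $\Phi^{(i)}=O(n^{-2i/3})$ on $I$ for $0\le i\le r$.

For $k\in I$, (4.1) now follows from the interpolation remainder formula. For $k\notin I$ we have $\xi_k\ge1/4$, and Newton's formula gives $|\Pi(k)|\le C\xi_k^r$. This again implies (4.1). If $n^{2/3}<4r$, there are finitely many values of $n$, and $\xi_k\ge1/(4r)$ for $k\ne n$. The last argument then applies to all $k\ne n$.

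The left side of (4.1) vanishes at $k=n,n+1$, so consider the other $k$. Let $U$ be $U_t$ or $U_g$. By (2.2), $U''\ge cq/n^2$ on $[1,3n]$. Using convexity beyond $3n$, we get

$$U(k)\ge cq\min\Big(\frac{(k-n)^2}{n^2},\frac{|k-n|}n\Big).$$

Therefore $\xi_k\le C(1+U(k))\,n^{1/3}q^{-1/2}$. Now sum (4.1). The moments $\mathbf E_\mu(1+U_\mu(Y))^r$ are bounded by Lemma 2.2, and $A\le e^{2/3}B$ by (3.1). ∎

We turn to the Lambert formula requested in [11]. Put $\sigma^2=m/(1+w)$.

**Proposition 4.2.** *Let $p\ge1$ and $\beta>0$.*

*(a) If $m\ge4$, then $B(p,\beta)=\Lambda\,\Theta\,e^{O(1/m)}$, with an absolute implied constant.*

*(b) If $\sigma\to\infty$, then $B/\Lambda\to1$. In particular this holds when $p\to\infty$ and $\ln^+(1/\beta)=o(\sqrt p)$.*

*(c) If $m\to\infty$ and $\sigma^2\to s\in(0,\infty)$, then*

$$B/\Lambda=1+2\sum_{j\ge1}e^{-2\pi^2sj^2}\cos(2\pi jm)+o(1).$$

**Proof.** (a) We can write $\delta_k=\ln\frac{k+1}m+p\big(\frac1m-u_k\big)$. This is positive for $k\ge m$ and negative for $k+1\le m$. Since $\delta_{n+1}\ge0$, we have $m<n+2$, and so $n\ge3$. Since $\delta_{n-1}<0$, we have $m>n-1$.

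On the segment $[n-1,n+2]$ we have $R=O(1/m)$. There Stirling's formula gives

$$\ln g(y)=\Psi(y)-\tfrac12\ln(2\pi m)+O(1/m),\qquad\Psi(y)=p\ln y-y\ln(y/\beta)+y.$$

The function $\Psi$ is maximal at $m$, and $g$ is maximal at $y_0=q/\lambda$. By (2.3), both points lie in the segment. Taking maxima, we get

$$g(y_0)=\frac{m^pe^{m-p}}{\sqrt{2\pi m}}\,e^{O(1/m)}.$$

Stirling's formula also gives $e^\beta A_0=g(y_0)\,y_0\sqrt{2\pi/q}\;e^{O(1/q)}$. Since $y_0=m+O(1)$ and $q=m(1+w)+O(1)$, we obtain $A_0=\Lambda e^{O(1/m)}$. Now apply (3.1).

(b) Here $m\ge\sigma^2\to\infty$, and $q/\lambda^2=y_0^2/q=\sigma^2(1+O(1/m))$. So $\Theta\to1$ by (3.5). The second assertion follows from $\sigma^2=p/(w+w^2)$ and $w+\ln w=\ln(p/\beta)$.

(c) Now $w\to\infty$ and $\lambda=1+w+O(1/m)$. Hence $(q+1)/\lambda=m+o(1)$ and $(q+1)/\lambda^2\to s$. For each fixed $j$,

$$(q+1)\ln(1+2\pi ij/\lambda)=2\pi ijm+2\pi^2sj^2+o(1).$$

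The bound (3.5) justifies summation over $j$. ∎

**Remark 4.1.** In (b), the condition $o(\sqrt p)$ cannot be weakened to $\le\varepsilon\sqrt p$ for any $\varepsilon>0$. Take integers $m\to\infty$ and $w=m/s-1$, with $s$ large and fixed. Then $\ln(1/\beta)\sim\sqrt{p/s}$, and by (c) the limit of $B/\Lambda$ exceeds $1$.

## 5. Main result. The ratio of consecutive moments.

From now on $p>0$. Put $\rho_p=B(p+1,\beta)/B(p,\beta)=\mathbf E_tY$. For $\beta=1$ and integer $p$, this ratio was estimated in [8] with an additive error of order $1/W(p)$. We need a lower bound with no error term.

**Proposition 5.1.** *If $p>0$ and $\beta\ge1/2$, then $\rho_p\ge p/W(p/\beta)$. Equivalently,*

$$\rho_p\ln(\rho_p/\beta)\ge p.\tag{5.1}$$

For $0\le z\le1$ and $s>1$ define

$$M_s(z)=\mathbf E(\tau+z)^s,\qquad f_s=M_s'/M_s=sM_{s-1}/M_s.$$

The identity $\beta M_s(1)=B(s+1,\beta)$ gives

$$f_s(0)=\frac s{\rho_{s-1}},\qquad f_s(1)=\frac s{\rho_s},\qquad\frac{M_s(1)}{M_s(0)}=\frac{\rho_s}\beta.\tag{5.2}$$

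A shift of the summation index gives

$$\mathbf E_t\big[Y(1-1/Y)^s\big]=\beta\,\mathbf E_t(1+1/Y)^{p-s},\qquad s>0.\tag{5.3}$$

The next lemma is a real-order analogue of the log-concavity of $B(k)/k!$; see Bender and Canfield [3] and Asai, Kubo and Kuo [2].

**Lemma 5.1.** *If $\beta\ge1/2$ and $s\ge4$, then $f_s$ is non-increasing on $[0,1]$.*

**Proof.** We have $f_s'=f_s(f_{s-1}-f_s)$, so we must show $f_s\ge f_{s-1}$. Put $T_r(\beta,z)=M_rM_{r+2}/M_{r+1}^2$. The required inequality reads $T_{s-2}\le s/(s-1)$.

*Step 1: reduction to integer orders.* The number $T_r-1$ is the variance of $k+z$ divided by its squared mean, under the law proportional to $(k+z)^r\beta^k/k!$.

Let $0<j\le r$, and consider the law proportional to $(k+z)^j\gamma^k/k!$. At $\gamma=\beta$ its mean does not exceed that of the first law, and the mean grows continuously to infinity with $\gamma$. Choose $\gamma\ge\beta$ so that the means agree. The ratio of the two laws is log-concave, so Lemma 2.3 gives $T_r(\beta,z)\le T_j(\gamma,z)$. Hence $f_s(z)\ge f_{s-1}(z)$ holds for all $s\in[j+2,j+3]$ once we know that

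$$T_j(\gamma,z)\le\frac{j+3}{j+2}\qquad\text{for all }\gamma\ge\tfrac12.\tag{5.4}$$

*Step 2: the range $4\le s\le5$.* Put $v=\gamma+z$. For the Poisson law with mean $\gamma$,

$$M_2=v^2+\gamma,\qquad M_3=v^3+3\gamma v+\gamma,\qquad M_4=v^4+6\gamma v^2+4\gamma v+3\gamma^2+\gamma.$$

Therefore

$$5M_3^2-4M_2M_4=v^6+2\gamma v^4-6\gamma v^3+(9\gamma^2-4\gamma)v^2+14\gamma^2v+\gamma^2-12\gamma^3.$$

At $v=\gamma$ this equals $\gamma^2(1-2\gamma+3\gamma^2+2\gamma^3+\gamma^4)>0$. Its derivative in $v$ is

$$(6v^5+6\gamma^2)+(8\gamma v^3+8\gamma^2)-18\gamma v^2+(18\gamma^2-8\gamma)v.$$

For $v\ge\gamma\ge1/2$, the first bracket is at least $12\gamma v^{5/2}\ge6\gamma v^2$. The second is at least $4\gamma(2v^3+1)\ge12\gamma v^2$. The last term is positive. So (5.4) holds for $j=2$ and all $z\in[0,1]$, which proves the lemma for $4\le s\le5$.

*Step 3: propagation from $z=0$.* We proceed by induction over unit intervals of $s$. Since

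$$\big(M_s(f_s-f_{s-1})\big)'=-M_sf_{s-1}',$$

the assertion for $s$ follows from the assertion for $s-1$ together with

$$f_s(0)\ge f_{s-1}(0).\tag{5.5}$$

*Step 4: proof of (5.5) for $5<s\le8$.* Let $b_j=B(j,\gamma)/\gamma$, a polynomial whose coefficients are the Stirling numbers of the second kind. Multiplication gives

$$\begin{aligned}
6b_4^2-5b_3b_5={}&1-6\gamma+11\gamma^2+16\gamma^3+20\gamma^4+7\gamma^5+\gamma^6,\\
7b_5^2-6b_4b_6={}&1-18\gamma+47\gamma^2+98\gamma^3+243\gamma^4+194\gamma^5+78\gamma^6+14\gamma^7+\gamma^8,\\
8b_6^2-7b_5b_7={}&1-50\gamma+231\gamma^2+530\gamma^3+2458\gamma^4+3448\gamma^5\\
&+2577\gamma^6+1010\gamma^7+215\gamma^8+23\gamma^9+\gamma^{10}.
\end{aligned}$$

In each polynomial the first three terms have a positive sum for $\gamma\ge1/2$. So (5.4) holds for $j=3,4,5$ and $z=0$.

*Step 5: proof of (5.5) for $s>8$.* Put $r=s-1>7$. By (5.2), we need $r\rho_r\le(r+1)\rho_{r-1}$. By induction $f_{r-1}\ge f_{r-1}(1)$ on $[0,1]$, that is,

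$$M_{r-1}'\ge\frac{r-1}{r\rho_{r-1}}\,M_r'.$$

Integrating over $[0,1]$ and using (5.2), we get $\rho_{r-1}-\beta\ge\frac{r-1}r(\rho_r-\beta)$, or

$$r\rho_{r-1}\ge(r-1)\rho_r+\beta.\tag{5.6}$$

The function $J(y)=y(1-1/y)^r$ is convex and strictly increasing on $[1,\infty)$. Identity (5.3), with both exponents equal to $r$, and Jensen's inequality give $J(\rho_r)\le\beta$. On the other hand, $\big(\frac{r-1}{r+1}\big)^r$ increases in $r$, so

$$J\big(\beta(r+1)\big)\ge\beta(r+1)\Big(\frac{r-1}{r+1}\Big)^r\ge8\,(3/4)^7\beta>\beta.$$

Thus $\beta\ge\rho_r/(r+1)$. Inserting this into (5.6) gives $(r+1)\rho_{r-1}\ge r\rho_r$. ∎

**Proof of Proposition 5.1.** Write $\rho=\rho_p$ and $v=1/\rho\in(0,1)$.

*Case $p\ge4$.* By (5.2) and Lemma 5.1,

$$\ln(\rho/\beta)=\int_0^1f_p(z)\,dz\ge f_p(1)=pv.$$

*Case $0<p\le2$.* Take $s=p/2$ in (5.3). The function of $Y$ on the left is concave, and the one on the right is convex. Jensen's inequality gives $\rho(1-v)^{p/2}\ge\beta(1+v)^{p/2}$. Hence $\ln(\rho/\beta)\ge\frac p2\ln\frac{1+v}{1-v}\ge pv$.

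*Case $2<p<4$.* Put $\alpha=p/2-1\in(0,1)$. Add the identities (5.3) for $s=1$ and $s=2$ with weights $1-\alpha$ and $\alpha$. This gives

$$\rho-1-\alpha=\mathbf E_t\chi(1/Y),\qquad\chi(y)=\beta(1+y)^{2\alpha}\big(1+(1-\alpha)y\big)-\alpha y.$$

Here $\chi'(0)=\beta(1+\alpha)-\alpha\ge0$, and for $y\ge0$

$$\chi''(y)=\beta(p-2)(1+y)^{p-4}\big(1+(1-\alpha)(p-1)y\big)\ge0.$$

So $\chi$ is convex and non-decreasing, and $\mathbf E_t\chi(1/Y)\ge\chi(v)$. After rearrangement,

$$\frac\rho\beta\ge\frac{(1+v)^{2\alpha}\big(1+(1-\alpha)v\big)}{(1-v)(1-\alpha v)}.$$

Take logarithms, and use $\ln(1+y)\ge y-y^2/2$ and $-\ln(1-y)\ge y+y^2/2$. The quadratic terms cancel, and the linear terms sum to $pv$. ∎

## 6. Main result. Comparison with the Bell numbers. Exact bounds.

**Proposition 6.1.** *For every $x>0$, the function $\beta\mapsto N(x,\beta)$ is strictly increasing on $[1/2,\infty)$ and tends to $e^{\phi(x)}$. Furthermore:*

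*(a) For $\beta\ge1$ we have $B^{1/x}(x)\le N(x,\beta)<e^{\phi(x)}$, and neither side can be replaced by a better function of $x$.*

*(b) For $0<\beta\le1$ we have $N(x,\beta)\le B^{1/x}(x)$. Thus both inequalities (1.2) hold.*

*(c) For each sufficiently large $x$, inequality (1.3) fails for all sufficiently large $\beta$.*

**Proof.** Fix $x$ and let $p=x\beta$. Let $Q$ be the law proportional to $t_k$, let $P_\gamma$ be the Poisson law with mean $\gamma$, and let $\mathrm{KL}$ denote relative entropy. Termwise differentiation gives

$$p\,\partial_p\ln B-\ln B=\mathrm{KL}(Q\|P_\beta),\qquad\beta\,\partial_\beta\ln B=\rho_p-\beta.$$

Since $Q$ has mean $\rho_p$,

$$\mathrm{KL}(Q\|P_\beta)=\mathrm{KL}(Q\|P_{\rho_p})+\rho_p\ln(\rho_p/\beta)-\rho_p+\beta.$$

Combining these identities, we find

$$p\beta\,\frac d{d\beta}\ln N(x,\beta)=\mathrm{KL}(Q\|P_{\rho_p})+\rho_p\ln(\rho_p/\beta)-p.\tag{6.1}$$

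The entropy is positive because $Q$ has no atom at $0$. By Proposition 5.1, the derivative is therefore positive for $\beta\ge1/2$. The limit follows from Proposition 4.2(b), since $w$ is fixed and $m\to\infty$. As $N(x,1)=B^{1/x}(x)$, this also proves (a).

For (b) we use Ahle's arithmetic–geometric mean argument [1]. If $\tau'$ is an independent copy of $\tau$, then $\mathbf E\big((\tau+\tau')/2\big)^{2p}\ge(\mathbf E\tau^p)^2$. This says that $N(x,2\beta)\ge N(x,\beta)$. Choose an integer $j\ge0$ with $2^j\beta\in[1/2,1]$. Then

$$N(x,\beta)\le N(x,2^j\beta)\le N(x,1).$$

For (c), note that $x\phi'(x)=1-1/w+1/x\le1$. By Proposition 4.2(b) with $\beta=1$, as $x\to\infty$,

$$\ln B(x+1)-(x+1)\phi(x)\le1+\frac1x-\frac12\ln\big(1+W(x+1)\big)+o(1)\longrightarrow-\infty.$$

So for large $x$ we have $B^{1/(x+1)}(x+1)<e^{\phi(x)}=\lim_{\beta\to\infty}N(x,\beta)$. ∎

Ahle had observed numerically that the right side of (1.3) eventually falls below $e^{\phi(x)}$. This refutes (1.3) because $e^{\phi(x)}$ is attained in the limit.

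**Remark 6.1.** In the region $1\le p\le2\beta$, the exact constants asked for in [11] are

$$K_-=1,\qquad K_+=e^{\phi(2)}=1.691\ldots$$

Indeed, $B^{1/p}(p,\beta)/\beta$ increases in $p$ from $1$ to $N(2,\beta)$, and Proposition 6.1 applies. These two values can also be obtained by combining [1] with [9].

## 7. Concluding remarks.

**A.** We do not claim that the constants $2$ and $6$ in (3.1) are optimal. For $\beta=1$ and integer $p$, the explicit second-order formula of [8] has a smaller order of error than (3.1). Proposition 4.1 with $r\ge13$ improves on that order as well, but we have not computed its constants.

**B.** Some restriction on $\beta$ is necessary in Proposition 5.1 and for the monotonicity in Proposition 6.1. Take $\beta=(2/5)^p$ and let $p\to\infty$. Then $t_k/t_1\le(4/5)^{p(k-1)}/k!$, so $Q$ concentrates at $1$ exponentially fast. The right side of (6.1) equals $p(\ln2.5-1)+O(1)$, which is eventually negative. We do not know the least number which can replace $1/2$.
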